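\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\sf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\urn}{\mathcal{U}_K}

\title{Critical Behavior of Unbiased Entropy Estimation\\ for Finite Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We ask on which sets of distributions the Shannon entropy can be estimated without any bias from $N$ independent observations, and at what statistical error. No infinite semialgebraic set admits an unbiased estimator. We then consider the distributions whose probabilities are multiples of $1/K$, with $K$ known. For $K\le N<\pi K$ and $\eps=1-N/(\pi K)$, the logarithm of the least worst-case variance of an unbiased estimator is shown to be of order $K\exp(-\pi^2/\sqrt{2\eps})$, up to an additive term $\mathcal{O}(\ln K)$. The lower bound covers every unbiased estimator, and the upper bound is attained by a multi-point version of Sch\"urmann's estimator. As $K\to\infty$, the smallest sample size that allows zero bias and variance at most one on this set is $\pi K-\frac12\pi^5K\,(\ln K-\ln\ln K+\mathcal{O}(1))^{-2}$.

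\bigskip

An entropy computed from a finite sample is in general wrong on average. Suppose that $N$ independent observations fall into $M\ge2$ classes with probabilities $p_1,\dots,p_M$, and that class $i$ is seen $n_i$ times. The quantity to be estimated is
\be
H=\sum_{i=1}^M h(p_i),\qquad h(p)=-p\ln p .
\ee
By an estimator we mean any real function of $(n_1,\dots,n_M)$. Its expectation is a polynomial of degree at most $N$ in the $p_i$, and every such polynomial arises in this way. Since $H$ is not a polynomial, no estimator is unbiased for all distributions \cite{paninski}.

The leading term of the bias of the naive estimator was removed by Miller \cite{miller}, and much finer corrections are due to Grassberger \cite{grass03}. Sch\"urmann \cite{sch04} embedded these in a family of estimators of $h(p)$ with a parameter $\xi>0$,
\be
\hat h(\xi,n)=\frac nN\Big(\psi(N)-\psi(n)-(-1)^n\int_0^{1/\xi-1}\frac{t^{n-1}}{1+t}\,dt\Big),
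\label{family}
\ee
where $\psi$ is the digamma function and $\hat h(\xi,0)=0$. He found the exact bias
\be
b(\xi,p)=-p\int_0^{1-p/\xi}\frac{t^{N-1}}{1-t}\,dt
\label{bias}
\ee
and studied the trade-off against the statistical error numerically. Equation (\ref{bias}) says that $-\ln p$ has been replaced by its interpolation polynomial with all $N$ nodes at $\xi$. In particular, the bias is exactly zero at $p=\xi$. Grassberger \cite{grass22} later chose a separate parameter for each class and obtained an estimator with zero bias and finite variance. As he points out, the required parameters depend on the unknown distribution. Zero bias for all distributions can be reached if the sample size is random and unbounded \cite{mss}.

Polynomial approximation also yields the minimax rate of the mean square error for large $M$ \cite{jvhw,wy16}, but the resulting estimators are biased. The construction closest to ours is that of Wu and Yang \cite{wy18}, who estimate the number of colors in an urn with $K$ balls. They observe that interpolation at all possible probabilities $j/K$ removes the bias but leads to a large variance, and they therefore interpolate at only $\mathcal{O}(\ln K)$ points. Complex analysis has been used to locate transitions in the minimax risk of related problems \cite{pw}.

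This leaves open how far the single point of zero bias in (\ref{bias}) can be enlarged, and what the enlargement costs. We first show that it cannot be enlarged to an algebraic continuum. A set is called semialgebraic if it is a finite union of sets given by finitely many polynomial equations and inequalities. The distributions of words of a fixed length in a Markov or hidden Markov model with a given number of states are examples.

\medskip\noindent
{\bf Theorem 1:} Let $\mathcal M$ be an infinite semialgebraic set of distributions on $M$ classes. Then for no $N$ is there an estimator of $H$ which is unbiased on $\mathcal M$.

\medskip\noindent
The proof uses analytic continuation, as does the proof by Blakaj and Wolf \cite{bw} that the level surfaces of the entropy are not semialgebraic.

\medskip\noindent
{\bf Proof:} A semialgebraic set is a finite union of images of open cubes under analytic maps with algebraic coordinates \cite[Prop.~2.9.10]{bcr}. Hence $\mathcal M$ contains a nonconstant analytic arc $p(t)$ with algebraic coordinates. We omit the coordinates that vanish identically and shorten the arc so that the others are positive. The $p_i$ then extend to meromorphic functions on a compact connected Riemann surface $X$.

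Suppose that $\sum_i p_i\ln p_i$ agrees on the arc with a polynomial in the $p_i$. Let $z\in X$ be a zero or pole of some coordinate, and let $o_i(z)$ be the order of $p_i$ at $z$. We continue the identity along a path to the vicinity of $z$, once around $z$, and back. The logarithms change by $2\pi\sqrt{-1}\,o_i(z)$ and nothing else changes. Thus $\sum_i o_i(z)p_i(s)=0$ for every point $s$ of the arc. For fixed $s$, all singularities of the harmonic function $\sum_ip_i(s)\ln|p_i(\cdot)|$ on $X$ are therefore removable, and the function is constant. This gives $\sum_ip_i(s)\ln\big(p_i(s)/p_i(t)\big)=0$ for all $s,t$ on the arc. The sum is a Kullback--Leibler divergence, so $p(s)=p(t)$, a contradiction. $\hfill\Box$

\medskip
On a finite set, interpolation gives an unbiased estimator once $N$ is large, and the question becomes one of variance. We consider the set $\urn$ of all distributions on the $M$ classes whose probabilities are integer multiples of $1/K$. It describes sampling with replacement from an urn with a known number $K$ of balls and an unknown composition. Let
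\be
V(N,K)=\inf_{\hat H}\ \max_{p\in\urn}\ \Var_p\hat H ,
\ee
where the infimum is over all estimators that are unbiased on $\urn$, and $V=\infty$ if there is none. Averaging over subsamples shows that $V$ does not increase with $N$.

Carlson's theorem states that an entire function of exponential type less than $\pi$ which vanishes at all positive integers is zero \cite{boas}. This suggests that something happens near $N=\pi K$. The following theorem, our main result, describes the whole range between $K$ and this value.

\medskip\noindent
{\bf Theorem 2:} There are absolute constants $c,C>0$ with the following property. Let $M\ge2$, $K\ge2$ and $K\le N<\pi K$, and put
\be
\eps=1-\frac{N}{\pi K},\qquad
\Lambda=K\exp\Big(-\frac{\pi^2}{\sqrt{2\eps}}\Big).
\ee
Then
\be
c\,K^{-6}\,e^{c\Lambda}\ \le\ V(N,K)\ \le\ C\,\frac{\ln^2K}{K}\,e^{C\Lambda}.
\label{main}
\ee
The upper bound is attained by an unbiased estimator $\hat H=\sum_i\hat h(n_i)$, where $\hat h$ depends only on $N$ and $K$. For every $p\in\urn$ with $M_+$ nonzero probabilities it satisfies
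\be
\E\big[(\hat H-H^*)^2\big]\le C\,e^{C\Lambda}\,\frac{M_+}{N^2},
\qquad H^*=-\sum_{i}\frac{n_i}{N}\ln p_i .
\label{oracle}
\ee

\medskip\noindent
The theorem locates the transition very precisely. Let $N_K$ be the smallest $N$ with $V(N,K)\le1$. For large $K$, (\ref{main}) gives $V\le1$ if $\Lambda/\ln K$ is below a small constant, and $V>1$ if it is above a large one. Between these values, a unit change of $N$ changes $\ln\Lambda$ by $o(1)$. Solving for $N$, we find, uniformly in $M\ge2$,
\be
N_K=\pi K-\frac{\pi^5\,K}{2\,\big(\ln K-\ln\ln K+\mathcal{O}(1)\big)^2},\qquad K\to\infty .
\label{NK}
\ee

\medskip\noindent
{\bf Proof:} The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $P(n;p,N)=\binom Nnp^n(1-p)^{N-n}$ and use the variable $\zeta=p/(1-p)$, as in \cite{sch04}, so that
\be
(1+\zeta)^{N}\sum_{n=0}^N s_nP(n;p,N)=\sum_{n=0}^Ns_n\binom Nn\zeta^n .
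\label{bern}
\ee
Both $p$ and $\zeta$ may be complex, and $r=|\zeta|$. Steps 1 and 2 prove the lower bound. Steps 3 to 6 construct and analyze the estimator.

\medskip
\underline{Step 1: Zeros forced by unbiasedness.} Let $\hat H$ be unbiased on $\urn$, with variance at most $\sigma^2$ there. We use only the distributions $(p,1-p,0,\dots,0)$. Put $\hat H_n=\hat H(n,N-n,0,\dots,0)$ and $\Psi(p)=\sum_n\hat H_nP(n;p,N)$. The bias $\Psi(p)-h(p)-h(1-p)$ vanishes at $p=j/K$ for $0\le j\le K$. By Rolle's theorem, its second derivative has zeros $\eta_1<\dots<\eta_{K-1}$ with $|\eta_j-j/K|<1/K$. After multiplication by $p(1-p)$, this derivative is
\[
1+p(1-p)\Psi''(p)=\sum_{n=0}^Ns_nP(n;p,N),
\]
where $s_0=s_N=1$ and otherwise $s_n=1+n(N-n)(\hat H_{n+1}-2\hat H_n+\hat H_{n-1})$. Let $F(\zeta)$ be the right side of (\ref{bern}) and let $A=\max_n|s_n|\ge1$. Then
\be
F(0)=1,\qquad |F(\zeta)|\le Ae^{Nr},\qquad F\Big(\frac{\eta_j}{1-\eta_j}\Big)=0\quad(1\le j<K).
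\label{F}
\ee

For every $n$ there is a multiple $q$ of $1/K$ with $P(n;q,N)\ge c/K$. For $n=0$ and $n=N$ we take $q=n/N$. Otherwise we take $0<q<1$ with $|q-n/N|\le1/K$. The Kullback--Leibler divergence of $n/N$ from $q$ is then at most $(q-n/N)^2/(q(1-q))\le2/K$, and so
\[
P(n;q,N)\ge e^{-2N/K}P(n;n/N,N)\ge e^{-2\pi}/(N+1).
\]
It follows that $|\hat H_n|\le\ln2+C\sqrt K\sigma$. Unbiasedness at $p=0$ gives $\hat H_0=0$. At $p=1/K$ the outcome $n=0$ has probability at least $c$, while $H\ge c/K$. Hence $\sigma\ge c/K$, and altogether
\be
A\le CK^3\sigma .
\label{Asigma}
\ee

\medskip
\underline{Step 2: A finite form of Carlson's theorem.} We show that (\ref{F}) implies
\be
1+\ln A\ge c\Lambda .
\label{carlson}
\ee
Together with (\ref{Asigma}), this is the lower bound in (\ref{main}). The classical Carleman formula \cite{boas} weights the zeros with $\re(1/\zeta)$. We modulate this weight slowly on the logarithmic scale.

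Let $L=\pi^2/\sqrt{2\eps}+L_1$, where $L_1$ is a large absolute constant. The constants $C$ below do not depend on $L_1$. Put $\kappa=\pi/L$ and $\rho=e^{-L}$, and write $\zeta=\rho e^{x+iy}$, with $y$ taken modulo $2\pi$. For $5<x<L$ and $|y|\le\pi$ we consider
\[
G=e^{-x-iy}\sin^2\big(\kappa(x+iy)\big),\qquad \mu=\kappa\cot\kappa x .
\]
A continuous argument of $G$ is $-\vartheta$, where
\[
\vartheta=y-2\arctan\big(\mu\kappa^{-1}\tanh\kappa y\big).
\]
Since $\mu\le1/x$, we have $\partial_y\vartheta\ge3/5$. So $\vartheta=\pi/2$ at a unique $y=Y(x)\le5\pi/6$, and $Y(x)\to0$ as $x\to L$. Let $g=\re G$ for $5<x<L$ and $|y|<Y(x)$, and let $g=0$ on the rest of the half cylinder $x>5$. This function is Lipschitz, nonnegative, and harmonic where it is positive. Hence it is subharmonic.

Fix a smooth increasing function $\chi(x)$ which is $0$ for $x\le6$ and $1$ for $x\ge7$. The function $\Phi=\ln A+Nr-\ln|F|$ is nonnegative. Its Laplacian in $(x,y)$ is $N\rho e^x$ minus a mass $2\pi$ at each zero of $F$. We apply Green's identity to a mollification of $g$, use $\chi\Phi\,\Delta g\ge0$, and pass to the limit. This gives
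\[
N\rho\iint\chi g\,e^x\,dx\,dy-2\pi\sum_{\rm zeros}\chi g\ \ge\ \iint\Phi\,(2\chi'\partial_xg+\chi''g)\,dx\,dy .
\]
The last integrand is supported in $6\le x\le7$, where $g$ and $\partial_xg$ are $\mathcal{O}(\kappa^2)$. Since $F(0)=1$, Jensen's formula shows that the mean of $\Phi$ over a circle $|\zeta|=r$ is at most $\ln A+Nr$. Therefore
\be
2\pi\sum_{\rm zeros}\chi g-N\rho\iint\chi g\,e^x\,dx\,dy\ \le\ C\kappa^2(\ln A+K\rho).
\label{green}
\ee

In the sum we keep only the zeros listed in (\ref{F}). The number of these in $(0,t]$ differs from $Kt/(1+t)$ by at most $2$. On the line $y=0$ we have $\chi g=\chi e^{-x}\sin^2\kappa x$ for $x<L$, a function of total variation $\mathcal{O}(\kappa^2)$. Integration by parts yields
\be
\sum_{\rm zeros}\chi g\ \ge\ K\rho\int_6^L\frac{\chi\sin^2\kappa x}{(1+e^{x-L})^2}\,dx-C\kappa^2
\ \ge\ \frac{K\rho L}{2}-C\kappa^2(1+K\rho).
\label{zerosum}
\ee

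For the double integral we write $e^x\int g\,dy=J\sin^2\kappa x$, with
\[
J=\int_{-Y}^{Y}\re\Big[e^{-iy}\big(\cosh\kappa y+i\mu\kappa^{-1}\sinh\kappa y\big)^2\Big]dy .
\]
By the implicit function theorem, $Y$ and $J$ are analytic functions of $(\mu,\kappa^2)$ near $(0,0)$, and $Y=\pi/2+\pi\mu+\mathcal{O}(\mu^2+\kappa^2)$. To second order in $(\mu,\kappa)$ the integrand is $(1+(\kappa^2-\mu^2)y^2)\cos y+2\mu y\sin y$. The shift of each endpoint away from $\pm\pi/2$ contributes $(\pi\mu)^2/2$ to this order. The part of $J$ which is even in $\mu$ is thus
\be
2+\pi^2\mu^2+(\kappa^2-\mu^2)\int_{-\pi/2}^{\pi/2}y^2\cos y\,dy+\mathcal{O}\big((\mu^2+\kappa^2)^2\big).
\label{J}
\ee
Let $d=\min(x,L-x)$. Since $|\mu|\le1/d$, the expansion applies when $d$ exceeds an absolute constant $d_0$. The region $d\le d_0$ contributes $\mathcal{O}(\kappa^2)$ to the double integral, because $e^xg=\mathcal{O}(\kappa^2)$ there. On the remaining interval the odd part of $J$ cancels under $x\mapsto L-x$. After multiplication by $\sin^2\kappa x$, both $\mu^2$ and $\kappa^2$ integrate to $\kappa^2L/2+\mathcal{O}(\kappa^2)$. The error term in (\ref{J}) becomes $\mathcal{O}(\kappa^4/\sin^2\kappa x)=\mathcal{O}(\kappa^2/d^2)$. Hence
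\be
\iint\chi g\,e^x\,dx\,dy\le L\Big(1+\frac{\pi^2\kappa^2}{2}\Big)+C\kappa^2 .
\label{area}
\ee
We insert (\ref{zerosum}), (\ref{area}) and $N=(1-\eps)\pi K$ into (\ref{green}) and get
\[
\pi K\rho L\Big(\eps-\frac{\pi^2\kappa^2}{2}\Big)\le C\kappa^2(1+\ln A+K\rho).
\]
By the choice of $L$, we have $\eps=\frac12\pi^2\kappa^2(1-L_1/L)^{-2}$, so the left side is at least $\pi^3L_1\kappa^2K\rho$. If $\pi^3L_1\ge2C$, then $1+\ln A\ge K\rho=e^{-L_1}\Lambda$. This proves (\ref{carlson}).

\medskip
\underline{Step 3: The density of the nodes.} We now replace the $N$-fold node of (\ref{family}) by the nodes $j/K$ together with auxiliary nodes. On the positive $\zeta$-axis the nodes $j/K$ have density $K(1+t)^{-2}$. The auxiliary nodes will be placed on the negative $\zeta$-axis with a density $K\varrho(t)$, and at $\zeta=-1$ and $\zeta=\infty$. The relevant potential is
\[
U(\zeta)=b\ln|1+\zeta|+\frac1\pi\int_0^\infty\ln\Big|1-\frac\zeta t\Big|\frac{dt}{(1+t)^2}
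+\frac1\pi\int_0^\infty\ln\Big|1+\frac\zeta t\Big|\,\varrho(t)\,dt .
\]
In this step $\eps$ is a free parameter and $\delta=\exp(-\pi^2/\sqrt{2\eps})$. We claim that there are absolute constants $b,r_1,\eps_0>0$ such that for $0<\eps\le\eps_0$ one can choose $0<\varrho(t)\le(1+t)^{-2}$ with
\be
U(\zeta)-(1-\eps)\ln(1+r)\le
\begin{cases}
C\delta-c\sqrt{\delta r}, & r\le r_1,\\
-c\ln(1+r), & r\ge r_1 .
\end{cases}
\label{U}
\ee
By symmetry and continuity we may assume $\zeta=re^{i\theta}$ with $0<\theta<\pi$. We put $u=\cos\theta$.

Let $U_0$ be the potential for $b=0$ and $\varrho=(1+t)^{-2}$. From the identity $\int_0^\infty\ln(1+\zeta/t)(1+t)^{-2}dt=\zeta\ln\zeta/(\zeta-1)$ we obtain
\[
U_0=\re\Big[\frac2\pi\,\frac{\zeta^2\ln\zeta}{\zeta^2-1}-\frac{i\zeta}{1+\zeta}\Big].
\]
For $r\le1/2$ this gives $U_0/r=\sin\theta+\frac2\pi(2u^2-1)\,r\ln\frac1r+\mathcal{O}(r)$. We use $\sin\theta\le1-u^2/2-u^4/8$ and $\frac4\pi u^2r\ln\frac1r\le u^4/8+Cr^2\ln^2r$. The term $-\frac2\pi r\ln\frac1r$ dominates the errors for small $r$, so there is $r_1\in(0,1/2]$ with
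\be
U_0/r\le1-u^2/2-2r\qquad(r\le r_1).
\label{small}
\ee
For all $r$, the inequality $|1-\zeta^2/t^2|\le1+r^2/t^2$ gives
\[
U_0(\zeta)\le U_0(ir)=\frac{r+\frac2\pi r^2\ln r}{1+r^2}<\ln(1+r).
\]
The last inequality holds because $(1+r^2)\ln(1+r)-r$ exceeds $\frac12r^2(r-1)\ge\frac12r^2\ln r$ for $r\le1$, and exceeds $r^2\ln r+\ln2-\frac12$ for $r\ge1$. The ratio $U_0(ir)/\ln(1+r)$ tends to $2/\pi$ as $r\to\infty$. So there is $c_1>0$ with
\be
U_0\le(1-3c_1)\ln(1+r)\qquad(r\ge r_1).
\label{large}
\ee

Next we thin out the auxiliary nodes. Let $x_1=\ln r_1$, and let $B(x)$ solve
\be
B'=\beta:=\frac{\tau}{\pi}\,(1+aB+D\tau),\qquad \tau:=2\eps+B^2,\qquad B(x_1)=b,
\label{ode}
\ee
backwards to the point $x_0$ where $B(x_0)=-b$. The constants are fixed in the following order: first $a$, then a large $D$, then a small $b\le1/D$, and finally $\eps_0=\min(b^2,c_1)$. Up to and including (\ref{Ur}), the implied constants do not depend on $D$, $b$ or $\eps$. Since $D|B|\le1$ and $\tau\le3b^2$, we have, for small $b$ and on $[x_0,x_1]$,
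\be
\frac{\tau}{2\pi}\le\beta\le\tau,\qquad
\beta'=\frac2\pi B\beta+\mathcal{O}(\tau^2),\qquad
\beta''=\mathcal{O}(\tau^2),\qquad
|\beta'|\le\frac\beta8 .
\label{beta}
\ee
Put $r_0=e^{x_0}$. We take $\varrho(t)=(1+t)^{-2}-\pi\beta(\ln t)$ on $[r_0,r_1]$ and $\varrho(t)=(1+t)^{-2}$ elsewhere. This is positive for small $b$, and
\be
U-U_0=b\ln|1+\zeta|-\int_{r_0}^{r_1}\ln\Big|1+\frac\zeta t\Big|\,\beta(\ln t)\,dt .
\label{diff}
\ee
For $r\ge r_1$ we have $-\ln|1+\zeta/t|\le\ln\frac{r_1}{r_1-t}$. So (\ref{diff}) is at most $b\ln(1+r)+3b^2r_1$, which is at most $c_1\ln(1+r)$ for small $b$. With (\ref{large}) this proves the second line of (\ref{U}).

Now let $r_0\le r\le r_1$, and evaluate $B,\beta,\tau$ at $x=\ln r$ unless another argument is shown. We insert $\ln|1+\zeta|\le ru+r^2/2$ and $b=B+\int_x^{x_1}\beta$ into (\ref{diff}) and substitute $t=re^v$. This gives
\be
\frac{U-U_0}{r}\le\frac r2+Bu-\int_{x_0-x}^{x_1-x}\phi(v,u)\,\beta(x+v)\,dv ,
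\label{conv}
\ee
where
\[
\phi(v,u)=\tfrac12e^v\ln\big(1+2ue^{-v}+e^{-2v}\big)-u\,{\bf 1}_{v>0}.
\]
The kernel is $\mathcal{O}(|v|e^{-|v|})$ for $|v|\ge1$ and has at worst a logarithmic singularity at $v=0$. Hence $\int|\phi|e^{3|v|/4}dv\le C$ uniformly in $u$. For $|u|\le1/2$ its first two derivatives in $u$ are $\mathcal{O}(e^{-|v|})$. Moreover $\int\phi(v,0)\,dv=\frac12\int_0^\infty\ln(1+t^{-2})\,dt=\pi/2$. Thus there are absolute constants $a_0,a_1$ such that, for all $|u|\le1$,
\[
\int_{\mathbb R}\phi\,dv=\frac\pi2+a_0u+\mathcal{O}(u^2),\qquad
\int_{\mathbb R}v\,\phi\,dv=a_1+\mathcal{O}(|u|).
\]
By (\ref{beta}), $\beta(x+v)=\beta+\beta'v+\mathcal{O}(\tau^2v^2e^{|v|/4})$ in the range of integration. Extending the integral of $\phi\,(\beta+\beta'v)$ to the whole line costs at most
\[
C\tau\big(\sqrt{r_0/r}+\sqrt{r/r_1}\big)\le r_0/r+r+C\tau^2 .
\]
Also $|\beta'u|\le C(\tau u^2+\tau^2)$. Adding (\ref{small}) and (\ref{conv}), we arrive at
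\[
\frac Ur\le1-\frac r2+\frac{r_0}r-\Big(\frac12-C\tau\Big)u^2+(B-a_0\beta)u-\frac\pi2\beta-a_1\beta'+C\tau^2 .
\]
The two terms containing $u$ add up to at most $B^2/2-a_0B\beta+C\tau^2$. We have $B\beta=B\tau/\pi+\mathcal{O}(\tau^2)$ and $B^2/2-\tau/2=-\eps$. So (\ref{ode}) and (\ref{beta}) give
\be
\frac Ur\le1-\eps-\frac r2+\frac{r_0}r-\Big(\frac a2+\frac{a_0}\pi+\frac{2a_1}{\pi^2}\Big)B\tau+\Big(C-\frac D2\Big)\tau^2 .
\label{Ur}
\ee
We choose $a$ so that the coefficient of $B\tau$ vanishes, and then $D=2C+2$. Now $b$ and $\eps_0$ can be fixed as well, and
\[
U\le(1-\eps)\ln(1+r)+r_0-r\tau^2\qquad(r_0\le r\le r_1).
\]
From $\tau(x_0)\ge b^2$ and (\ref{beta}) we get $\tau\ge c(r_0/r)^{1/8}$, and hence $r\tau^2\ge c\sqrt{r_0r}$. For $r\le r_0$ the maximum principle gives $U\le2r_0$, as $U$ is subharmonic. The first line of (\ref{U}) therefore holds with $r_0$ in place of $\delta$. Finally,
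\[
x_1-x_0=\int_{-b}^b\frac{dB}\beta=\int_{-b}^b\frac{\pi\,(1-aB+\mathcal{O}(\tau))}{2\eps+B^2}\,dB
=\frac{\pi^2}{\sqrt{2\eps}}+\mathcal{O}(1),
\]
because the odd term cancels. So $c\delta\le r_0\le C\delta$, and (\ref{U}) is proved.

\medskip
\underline{Step 4: Choice of the nodes.} Let $\nu$ be a finite measure on $(0,\infty)$ of mass greater than one, with a density that takes values in $(0,K]$. Define $t_j$ by $\nu((0,t_j))=j$, for the positive integers $j$ below the total mass. Then, with $\ell=\ln(2+Kr)$,
\be
\sum_j\ln\Big|1-\frac\zeta{t_j}\Big|\le\int\ln\Big|1-\frac\zeta t\Big|\,d\nu(t)+7\ell+4 .
\label{disc}
\ee
To see this, put $f(t)=\max(\ln|1-\zeta/t|,-\ell)$. Since $t_1\ge1/K$, we have $|f|\le\ell$ on $[t_1,\infty)$. The total variation of $f$ there is at most $4\ell$, because $|1-\zeta/t|$ is convex in $1/t$. For $j\ge2$ we compare $f(t_j)$ with the integral of $f$ over $(t_{j-1},t_j)$. The first point and the two end intervals cost at most $\ell$ each, so $\sum_jf(t_j)\le\int f\,d\nu+7\ell$. The truncation at $-\ell$ is active only for $t<2r$. It raises the integral by at most $K\int\ln_+\big(2re^{-\ell}/|t-r|\big)dt\le4Kre^{-\ell}\le4$. This gives (\ref{disc}).

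Assume for the moment that $\eps\le\eps_0$ and that $K$ exceeds a large absolute constant $K_0$. We apply Step 3 with $\max(\eps,\pi^4/(2\ln^2K))$ in place of $\eps$, so that $K\delta=\max(\Lambda,1)$. The points belonging to the measure $K(1+t)^{-2}dt$ are $\zeta_j=j/(K-j)$ for $1\le j<K$. Let $t_j$ be the points belonging to $K\varrho(t)\,dt$, and define a new polynomial
\[
F(\zeta)=(1+\zeta)^{\lceil\pi Kb\rceil}\prod_{j=1}^{K-1}\Big(1-\frac\zeta{\zeta_j}\Big)\prod_j\Big(1+\frac\zeta{t_j}\Big).
\]
By (\ref{disc}), $\ln|F|\le\pi KU+C\ell$. After multiplication by $\pi K$, the negative terms in (\ref{U}) have size at least $c\sqrt{Kr}$ for $r\le r_1$ and $cK\ln(1+r)$ for $r\ge r_1$. If $K_0$ is large, they absorb $(C+5)\ell$ up to an additive constant. Hence
\[
|F(\zeta)|\le e^{C(1+\Lambda)}(1+r)^N(1+Kr)^{-5},
\]
and in particular $\deg F\le N-5$. We put $R(p)=(1-p)^{N-3}F(p/(1-p))$. This is a polynomial with only real zeros, and
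\be
\deg R\le N,\qquad R(0)=1,\qquad R(j/K)=0\quad(1\le j\le K).
\label{R}
\ee
Let $\Pi(p)=|p|+|1-p|\ge1$. We have $|1-p|(1+r)=\Pi(p)$ and $(1+Kr)^{-1}\le\Pi(p)/(1+(K-1)|p|)$. Thus, for all complex $p$,
\be
|R(p)|\le e^{C(1+\Lambda)}\,\Pi(p)^{N-1}(1+N|p|)^{-2}.
\label{Rbound}
\ee

In the remaining cases, $\eps>\eps_0$ or $K\le K_0$, we have $K\le C(1+\Lambda)$. Here we simply take $R(p)=\prod_{j=1}^K(1-Kp/j)$, which also satisfies (\ref{R}).

\medskip
\underline{Step 5: The estimator.} Some nodes lie on the negative $p$-axis, so we cut the logarithm along the imaginary axis. The zeros of $R$ are real and include $1/K$ and $2/K$. For real $s$ this gives
\be
|R(is)|\ge1+\frac{K^2s^2}4,\qquad \int_0^\infty\frac{ds}{|R(is)|}\le\frac CN .
\label{axis}
\ee
We define
\[
Q(p)=\int_0^{i\infty}\Big(\frac{1-R(p)/R(w)}{w-p}-\frac1{w-1}\Big)dw .
\]
The integrand is a polynomial in $p$ of degree less than $N$, and it is $\mathcal{O}(|w|^{-2})$ locally uniformly in $p$. So $Q$ is a complex polynomial of degree less than $N$. At a positive zero $p$ of $R$ the integral equals $-\ln p$. In particular $Q(1)=0$. We expand
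\[
\Gamma(p):=1+pQ'(p)=\sum_{k=0}^{N-1}\gamma_kP(k;p,N-1),
\]
where $\gamma_0=1$, and we set $\hat h(0)=0$ and
\be
\hat h(n)=\frac nN\sum_{k=n}^{N-1}\frac{1-\re\gamma_k}{k}\qquad(1\le n\le N).
\label{hhat}
\ee
For a binomial frequency $n$ and $1\le k<N$, the beta integral for the binomial distribution function gives $\E[\frac nN{\bf 1}_{n\le k}]=p\int_p^1kP(k;q,N-1)\,dq/q$. Therefore
\[
\E[\hat h(n)]=p\int_p^1\frac{1-\re\Gamma(q)}{q}\,dq=p\,\re Q(p).
\]
By (\ref{R}) this equals $h(p)$ at every multiple of $1/K$ in $[0,1]$. So $\hat H=\sum_i\hat h(n_i)$ is unbiased on $\urn$.

To bound the $\gamma_k$, let $S(p)=\max\{|R(q)|:|q-p|\le2/N\}$. We claim that, for all complex $p$,
\be
|\Gamma(p)|\le C\,(1+N|p|)\,S(p).
\label{Gamma}
\ee
Differentiation under the integral gives
\be
Q'(p)=\int_0^{i\infty}\Big(\frac1{(w-p)^2}-\frac{R(p)+(w-p)R'(p)}{(w-p)^2R(w)}\Big)dw .
\label{Qprime}
\ee
By Cauchy's estimate, $|R'(p)|\le NS(p)$. On the part of the ray where $|w-p|\ge1/N$, the second term therefore contributes at most $CNS(p)$, by (\ref{axis}). If this part is the whole ray, the first term integrates to $-1/p$, and (\ref{Gamma}) follows. Otherwise $p$ is within $1/N$ of the ray, and $S(p)\ge1$ by (\ref{axis}). The first term then contributes at most $CN\le CNS(p)$ on that part. The rest of the ray has length at most $2/N$. There the whole integrand is a Taylor remainder of $R$ divided by $(w-p)^2R(w)$, so it is at most $N^2S(p)$ in modulus. Thus $|Q'(p)|\le CNS(p)$, and (\ref{Gamma}) follows again.

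If (\ref{Rbound}) holds, then $S(p)$ obeys the same bound with a larger constant, because $\Pi(q)\le(1+4/N)\Pi(p)$ for $|q-p|\le2/N$. Hence $|\Gamma(p)|\le e^{C(1+\Lambda)}\Pi(p)^{N-1}/(1+N|p|)$. On the circle $|\zeta|=r$ we have $|1+\zeta|\,\Pi(p)=1+r$ and $|p|\ge q:=r/(1+r)$. We apply Cauchy's estimate to (\ref{bern}), with $N-1$ in place of $N$, and obtain
\[
|\gamma_k|\,P(k;q,N-1)\le\frac{e^{C(1+\Lambda)}}{1+Nq}.
\]
By continuity this holds for all $0\le q\le1$. At $q=k/(N-1)$, Stirling's formula gives $P(k;q,N-1)\ge c/\sqrt{k+1}$. So
\be
|\gamma_k|\le\frac{e^{C(1+\Lambda)}}{\sqrt{k+1}} .
\label{gammak}
\ee
In the remaining cases of Step 4, (\ref{Gamma}) gives $|\Gamma(p)|\le e^{CK}$ for $|p|\le1$. Cauchy's estimate on $|\zeta|=1/2$ then gives $|\gamma_k|\le e^{CK}$. Since $K\le C(1+\Lambda)$ in these cases, (\ref{gammak}) holds as well.

\medskip
\underline{Step 6: The variance.} We compare $\hat H$ with $H^*$, a device also used in \cite{mesner}. Let $p\in\urn$ and $Z=\hat H-H^*$, so that $\E[Z]=0$. As $Z$ is a symmetric function of $N$ independent observations, the Efron--Stein inequality \cite[Thm.~3.1]{blm} gives $\Var Z\le N\,\E[(Z-Z')^2]$ for any function $Z'$ of the first $N-1$ of them. Let $m_i$ be the frequencies among these, and take
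\[
Z'=\sum_i\Big(\hat h(m_i)+\frac{m_i}N\ln p_i\Big)-\frac1N .
\]
Suppose that the last observation falls into class $i$, and put $m=m_i$ and $y=(m+1)/(Np_i)$. By (\ref{hhat}) and (\ref{gammak}),
\[
N(Z-Z')=\sum_{k=m+1}^{N-1}\frac{1-\re\gamma_k}k+\re\gamma_m+\ln p_i
=-\ln y+\mathcal{O}\Big(\frac{e^{C(1+\Lambda)}}{\sqrt{m+1}}\Big).
\]
Here $m$ is binomial with parameters $N-1$ and $p_i$, so $\E[1/(m+1)]\le1/(Np_i)$. It follows that $\E[\ln^2y]\le\E[y+1/y-2]\le1/(Np_i)$. Summing over the classes, we get
\[
\E[Z^2]\le\frac1N\sum_{i:\,p_i>0}p_i\,\frac{e^{C(1+\Lambda)}}{Np_i},
\]
which is (\ref{oracle}). Finally $M_+\le K$, and $\Var H^*\le(\ln^2K)/N$ because every nonzero $p_i$ is at least $1/K$. This gives the upper bound in (\ref{main}). $\hfill\Box$

\bigskip
The results can be read in four ranges of the sample size.

\medskip
$\underline{N<K}$: For $M\ge3$ no estimator is unbiased on $\urn$. Start with all balls in class 1. Allow one ball to move to class 3 and each of the others to class 2. The alternating sum over the $2^K$ resulting urns annihilates $h(p_2)$, $h(p_3)$ and every polynomial of degree less than $K$. It does not annihilate $h(p_1)$, because the $K$-th derivative of $h$ has no zero in $(0,1)$.

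\medskip
$\underline{N/K\to\lambda\in(1,\pi)}$: Unbiased estimators exist, but each has a worst-case variance that is exponentially large in $K$, even for two classes. For large $K$ the rate $K^{-1}\ln V$ lies between two absolute multiples of $\exp(-\pi^2/\sqrt{2(1-\lambda/\pi)})$. It is positive for every such $\lambda$, yet it vanishes faster than any power of $\pi-\lambda$. In this sense the transition is of infinite order.

\medskip
$\underline{\pi K-N\ \mbox{of order}\ K/\ln^2K}$: As long as $0<\pi K-N\le\frac12\pi^5K/\ln^2K$ and $N\ge K$, we have $\Lambda\le1$. By (\ref{oracle}), the standard deviation of $\hat H$ then differs from that of $H^*$, which uses the true probabilities, by only $\mathcal{O}(\sqrt{M_+}/N)$. If instead $\pi K-N\sim\alpha K/\ln^2K$ with a constant $\alpha>\frac12\pi^5$, then $\Lambda$ grows like a power of $K$, and $V$ grows faster than every power of $K$. The shift in (\ref{NK}) has the same form as the shift in the velocity of a front with a cutoff, found by Brunet and Derrida \cite{bd}. The slowly varying sine in Step 2 is the analogue of their front profile.

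\medskip
$\underline{N>\pi K}$: We average the estimator for $N_0=\lfloor\pi K\rfloor$ observations, for which $\Lambda\le1$, over all subsamples of that size. The bias stays zero, and the variance is at most $N_0/N$ times its former value \cite{hoeffding}. Hence $V(N,K)\le C(\ln^2K)/N$.

\bigskip
In summary, the point of zero bias in the family (\ref{family}) cannot be enlarged to any infinite semialgebraic model. It can be enlarged to all urns of a known size, and (\ref{NK}) gives the sample size at which the variance ceases to be an obstacle. The lower bound concerns exactly unbiased estimators only and does not restrict the mean square error of biased ones. We have not computed the constants in (\ref{main}), and the exact value of the rate $K^{-1}\ln V$ for fixed $N/K<\pi$ remains open.

\end{document}
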